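# Deep Networks Classify Data on Manifolds with Optimally Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple manifold problem asks what resources gradient descent needs to classify every point of two disjoint submanifolds. We determine its sample complexity, up to logarithmic factors, in every dimension. Suppose the manifolds have dimension $d$, reach $1/\kappa$, separation $\Delta$, and sampling density of order $\rho$. A randomly initialized deep fully-connected network with a suitable smooth activation, trained on the square loss with a constant step size, classifies all their points from $\widetilde O(\rho^{-1}(\kappa/\Delta)^{d/2})$ samples. No algorithm does better, and the exponent is half of what nearest neighbors requires. The depth is logarithmic, the width is polynomial, and training takes $\widetilde O(1/(\kappa\Delta))$ steps. None of these depends on the ambient dimension. The depth is also needed: on an explicit pair of curves, the tangent kernel dynamics at any fixed depth take exponentially many steps. The proof shows that gradient descent stays spatially local for superpolynomially long times on any data set, so that certificates need only be built in small balls.

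## 1 Introduction

Modeling a class of data as a manifold makes two assertions: the class has few degrees of freedom, and it is smooth. A learner that uses only the first must cover the data at the scale $\Delta$ that separates the classes, which takes about $\Delta^{-d}$ samples. A learner that also uses the second can do much better. A manifold of curvature $\kappa$ stays within $\Delta$ of its tangent plane out to distance $\sqrt{\Delta/\kappa}$, so samples at that spacing locate it well enough. It is not clear that a generic network, trained by gradient descent and told nothing about tangent planes, can make use of this.

Buchanan, Gilboa and Wright [2] introduced the *multiple manifold problem* to study how dimension, curvature and separation set the resources needed to classify every point of two manifolds. Wang, Buchanan, Gilboa and Wright [1] gave the first unconditional guarantee, for ReLU networks and curves. Their depth $L$ is exponential in length times curvature and polynomial in $1/\Delta$, and they take $N\ge L^{10}$ samples. They left open the optimal rates, manifolds of higher dimension, and whether any geometry requires a deep neural tangent kernel (NTK).

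We answer these three questions for networks with a class of smooth activations. The sample complexity is
$$
N_\star=\rho^{-1}(\kappa/\Delta)^{d/2}
$$
up to logarithms. Gradient descent attains it (Theorem 3.3), and no algorithm improves on it (Theorem 3.4). At this sample size the gap between the classes is about the *square* of the spacing between samples, so the sample nearest to a test point may be as likely to carry the wrong label as the right one. The depth we use is $\log_\chi(\kappa/\Delta)$ to leading order, where $\chi$ depends on the activation. On certain curves, any smaller leading order makes the NTK training time exponential in a power of $1/\Delta$ (Theorem 3.5).

### 1.1 Related Work

**Learning with low-dimensional structure.** The rate $N_\star$ is familiar for methods designed around tangent planes. Arias-Castro, Chen and Lerman [3] showed that clustering by local linear approximation needs roughly the square root of the sample size of pairwise methods. The same exponent governs minimax manifold estimation [4, 5], and our sample lower bound adapts the usual two-point argument from that literature. Our contribution is that ordinary network training attains this rate.

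Rates governed by the intrinsic dimension are known for Gaussian kernels [6, 7] and for networks trained by gradient descent [8]. Deep smooth networks also attain kernel minimax rates under source conditions [9]. These results bound an average risk, whereas we require correctness at every point. Dirksen et al. [10] show that random layers make separated sets linearly separable.

**Depth in the kernel regime.** For ReLU networks, the function space of the NTK [11] is essentially the same at all depths [12, 13]. With centered activations, depth separates nearby inputs exponentially fast [14] and improves the conditioning of kernel matrices [15]. We use the dual activations of [16] and their interpretation as branching processes [17]. Ma and Belkin [18] observed that gradient descent with a fixed smooth kernel fits fine structure very slowly. Theorem 3.5 gives a version of this in which only the sign has to be learned. Ren, Wang and Lee [19] prove an algorithmic depth separation in a different model.

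**Techniques.** Certificates, and the use of depth to localize a kernel, come from [1, 2]. Conjugation by exponential weights is the method of Combes and Thomas [20]. Lemma C.4 uses the norming-set argument of scattered data approximation [21]. The reduction from finite width adapts arguments of [22, 23, 24].

## 2 Problem Formulation

**Notation.** We write $|x|$ for the Euclidean norm and $B(x,u)$ for a closed ball. The constants $c,C>0$ depend only on $d$, the activation $\sigma$, and the density ratio $\Lambda$ defined below. They may change from line to line.

### 2.1 The Two Manifold Problem

Let $\mathcal M_+$ and $\mathcal M_-$ be disjoint compact smooth $d$-dimensional submanifolds, without boundary, of the closed unit ball of $\mathbb R^{n_0}$. This includes submanifolds of the sphere. Put $\mathcal M=\mathcal M_+\cup\mathcal M_-$, and let $f_\star=\pm1$ on $\mathcal M_\pm$. We observe $N$ labeled i.i.d. samples from a probability measure $\mu$ whose density on $\mathcal M$ lies in $[\rho,\Lambda\rho]$. Their empirical measure is $\mu^N$. A function $f$ *separates* the manifolds if $f f_\star>0$ everywhere on $\mathcal M$.

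**The network.** With $L$ hidden layers of width $n$, set
$$
\alpha^1(x)=\sqrt{2/n}\,\cos(W^1x+b),\qquad \alpha^\ell(x)=n^{-1/2}\sigma(W^\ell\alpha^{\ell-1}(x)),\qquad f_\theta(x)=\langle w,\alpha^L(x)\rangle .
$$
The first layer is a unit-scale Fourier layer [25], with fixed i.i.d. phases $b_i$ uniform on $[0,2\pi]$.

For standard Gaussians $Z,Z'$ with correlation $t$, let $\varphi(t)=\mathbb E\,\sigma(Z)\sigma(Z')$. This is a power series with nonnegative coefficients, and $\varphi'(t)=\mathbb E\,\sigma'(Z)\sigma'(Z')$ [16]. We assume:

- $\sigma$ and its first three derivatives are bounded;
- $\mathbb E\,\sigma(Z)^2=1$ and $\mathbb E\,\sigma(Z)=\mathbb E\,Z\sigma(Z)=0$;
- $\varphi$ has radius of convergence greater than $1$.

An example is a multiple of $\cos t-e^{-1/2}$, for which $\varphi(t)=(\cosh t-1)/(\cosh 1-1)$. Define
$$
\chi=\varphi'(1)\ge2,\qquad r=\chi^{-(L-1)/2}.
$$
The entries of each $W^\ell$ are initialized as i.i.d. $\mathcal N(0,1)$. Those of $w$ are i.i.d. $\mathcal N(0,s^2)$, for any $s\in[0,r]$. When $s=r$, the hidden layers and the output layer contribute to the NTK at the same order. All of $\theta=(W^1,\dots,W^L,w)$ is trained by gradient descent with step size $\tau$ on $\frac12\int(f_\theta-f_\star)^2\,d\mu^N$.

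**The kernel.** Let $J=L-1$, let $\varphi_j$ be the $j$-fold composition of $\varphi$, and put
$$
\Pi_j=\prod_{i=j}^{J-1}\varphi'\circ\varphi_i,\qquad \psi_0=\varphi_J+s^2\sum_{j=0}^{J-1}\varphi_j\Pi_j,\qquad \psi_1=s^2\varphi_0\Pi_0 .
$$
With $G=e^{-|x-y|^2/2}$, the infinite-width NTK is
$$
\Theta(x,y)=\psi_0(G)+\langle x,y\rangle\psi_1(G)=\sum_{k\ge1}\big(a_k+b_k\langle x,y\rangle\big)e^{-k|x-y|^2/2}, \tag{2.1}
$$
where $a_k,b_k\ge0$ are the Taylor coefficients of $\psi_0,\psi_1$. They concentrate near $k=r^{-2}$. For $Q\ge2$, Lemma D.1 gives
$$
\eta:=\sum_{k\notin I}(a_k+b_k)\le C\exp\big(-cQ^{2/\log_2\chi}\big),\qquad I=\big[(Qr)^{-2},(Q/r)^2\big]. \tag{2.2}
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$ on $\mathbb R^{n_0}$. Absorb the step size into the measure by setting $\nu=\tau\mu^N$, and let $\mathcal A$ be the integral operator of $\Theta$ on $L^2(\nu)$. The *nominal dynamics* replace the network's tangent kernel by $\Theta$. Started from $f_0$, they reach $f_0+\mathcal S[f_\star-f_0]$ after $T$ steps, where
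$$
\mathcal S[u](x)=\int\Theta(x,y)\sum_{t<T}\big((\mathrm{Id}-\mathcal A)^tu\big)(y)\,d\nu(y).
$$

In [1, 2] these dynamics are controlled by a single certificate on all of $\mathcal M$. We ask for less.

**Local Certificate Problem.** *For each $x_0\in\mathcal M$, find $g\in\mathcal H$ of small norm that approximates $f_\star$ on the part of $\mathcal M$ near $x_0$.*

### 2.2 Key Geometric Properties

**Curvature.** We assume that each of $\mathcal M_\pm$, taken separately, has reach at least $1/\kappa$, with $\kappa\ge1$. No bound on higher derivatives is used. Let $\mathcal T_x$ be the tangent space at $x$. For $x,y$ in the same manifold $\mathcal M_\pm$,
$$
\operatorname{dist}(y-x,\mathcal T_x)\le\kappa|y-x|^2/2, \tag{G1}
$$
$$
|\exp_x(v)-x-v|\le\kappa|v|^2/2\qquad(v\in\mathcal T_x), \tag{G2}
$$
$$
cu^d\le\operatorname{vol}(\mathcal M_\pm\cap B(x,u))\le Cu^d\qquad(u\le c/\kappa). \tag{G3}
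$$
Condition (G1) is equivalent to the reach bound [26, Theorem 4.18]. Bound (G2) holds because geodesics have acceleration at most $\kappa$ [27, Proposition 6.1]. For (G3), see [27, 5]. It implies that a $u$-separated subset of $\mathcal M$ has at most $C/(\rho u^d)$ points when $u\le c/\kappa$.

**Separation.** We assume $\operatorname{dist}(\mathcal M_+,\mathcal M_-)\ge\Delta$, with $0<\Delta\le1/\kappa$. The two manifolds may approach each other at any angle and any number of times. The critical length is
$$
h=\sqrt{\Delta/\kappa}\in[\Delta,1/\kappa],\qquad\text{so that}\qquad N_\star=1/(\rho h^d).
$$
By (G1), every pair of curves in [1] satisfies these assumptions with $1/\kappa$ and $\Delta$ of the order of its angle injectivity radius.

## 3 Main Results

Fix $\delta\in(0,1)$ and any $X\ge C_0/(\delta\Delta\min\{1,\rho\})$, where $C_0$ is a sufficiently large constant. In Theorems 3.1 and 3.3 we take
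$$
Q=(\log X)^{2\log_2\chi},\qquad L=\text{the least depth with } r\le Q^{-8d-5}h,\qquad R=Q^3r. \tag{3.1}
$$
Thus $L=\log_\chi(\kappa/\Delta)+O(\log\log X)$.

**Theorem 3.1 (Local Certificates).** *For every $x_0\in\mathcal M$ there is $g\in\mathcal H$ with*
$$
|g-f_\star|\le CQ^{-8d-2}\ \text{ on }\mathcal M\cap B(x_0,3R),\qquad \|g\|_{\mathcal H}\le CQ^{4d+2}/\sqrt{\kappa\Delta}.
$$

Local certificates suffice because labels far from $x_0$ have almost no influence near $x_0$. The next theorem shows this with no assumption on the geometry.

**Theorem 3.2 (Locality).** *Take any depth, any $Q\ge2$, any finite data set in the unit ball, and any step size with $\|\mathcal A\|\le1$. If the sets $U$ and $U'$ lie on opposite sides of a slab of width $D$, then for all integers $t\ge0$,*
$$
\big\|\mathbf 1_U(\mathrm{Id}-\mathcal A)^t\mathbf 1_{U'}\big\|\le\exp\Big(-\frac{D}{Q^2r}+Ct\tau e^{-Q^2/8}\Big)+t\tau\eta .
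$$

The decay length $Q^2r$ does not grow with $t$. Together, the two theorems give our main result.

**Theorem 3.3 (Generalization).** *There is a constant $C_1$ with the following property. Choose $L$ as in (3.1), and*
$$
N\ge Q^{19d^2}N_\star,\qquad n=\lceil X^{C_1}\rceil,\qquad \tau=\frac1{Q\rho R^d},\qquad T=\Big\lceil\frac{Q^{16d+8}}{\kappa\Delta}\Big\rceil .
$$
*Then with probability at least $1-\delta$, the network obtained after $T$ steps of gradient descent satisfies $|f_{\theta_T}-f_\star|\le1/2$ on all of $\mathcal M$. In particular, it separates the manifolds.*

*If also $s=0$ and $X\ge n_0$, then with the same probability it assigns the label $\pm1$ to every point of $\mathbb R^{n_0}$ within $Q^{-12d-9}\Delta$ of $\mathcal M_\pm$.*

The second claim gives robustness to perturbations in every ambient direction, at a radius within logarithmic factors of the limit $\Delta/2$. The sample size is optimal in the same sense.

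**Theorem 3.4 (Necessity of the Samples).** *Let $\mathcal M_0\subset B(0,1/2)$ be any compact $d$-manifold without boundary of reach at least $4/\kappa$, and let $\Delta\le c/\kappa$. There are two instances with parameters $d,\kappa,\Delta$, $\rho=1/(4\operatorname{vol}\mathcal M_0)$ and $\Lambda=2$ with the following property. Every learning rule that uses $N\le cN_\star$ samples fails, on one of them, to separate the manifolds with probability at least $1/4$.*

For the depth, let $K\ge3$ be an integer and put $\Delta=1/(2K^2)$. Consider the double helix
$$
x_\pm(t)=\Big(\tfrac12e^{it},\ \pm\Delta e^{iKt},\ \sqrt{\tfrac34-\Delta^2}\Big)\in\mathbb S^4\subset\mathbb C^2\times\mathbb R, \tag{3.2}
$$
with uniform measures of mass $2/3$ on $x_+$ and $1/3$ on $x_-$.

**Theorem 3.5 (Necessity of the Depth).** *The curves (3.2) form an instance with $\kappa=10$, separation $\Delta$, $\rho\ge1/(6\pi)$ and $\Lambda=2$. With probability at least $1-e^{-N/72}$, the following holds for every depth $L\ge1$ and every step size with $\|\mathcal A\|\le1$. If the nominal iterate $\mathcal S[f_\star]$ separates the curves, then*
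$$
T\ge c\,\Delta\exp\big(c\,\chi^{-L/2}\Delta^{-1/2}\big).
$$

At fixed depth this is exponential in $\Delta^{-1/2}$, however many samples are drawn. Polynomial time requires $L\ge\log_\chi(1/\Delta)-O(\log\log(1/\Delta))$, which matches (3.1) up to the second-order term.

## 4 Proof Sketch

### 4.1 Depth Localizes the Dynamics

Each layer multiplies small squared distances by $\chi$, so $\Theta$ has range about $r$. That alone does not localize training, since $T$ steps could carry information a distance $Tr$.

To show that they do not, we conjugate $\mathcal A$ by the weight $e^{\langle v,x\rangle}$. In the Fourier representation of (2.1), this multiplies the spectral measure by a complex factor $m$. When $|v|$ is slightly smaller than $1/r$, we have $|m-1|\le1$ except at frequencies of negligible total mass. A gradient step remains a contraction under any such multiplier. Exponentially weighted norms of the residual therefore barely grow, which gives Theorem 3.2.

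### 4.2 Labels Are Locally Affine

Take a tangent disc of radius $h/2$ to each manifold. Each disc lies within $\Delta/8$ of its manifold, so a hyperplane separates the two. An affine function that keeps one sign on a disc is nearly constant near the center. Hence at scales well below $h$, the label function is close to an *affine function of the ambient coordinates* with slope $O(1/\Delta)$. Gaussian convolution reproduces affine functions, which gives Theorem 3.1.

By locality, the predictor near $x_0$ behaves as if it had been trained on the certificate, so its error is small at the nearby samples. That error is close to a polynomial of degree $Q$ on the tangent plane, so it cannot be large between the samples. The manifold leaves its tangent plane by $O(\kappa r^2)\ll\Delta$, too little to change the prediction.

## 5 Discussion

**What depth contributes.** In our argument depth sets the resolution $r$ of the kernel, while all hidden weights stay at unit scale. The appropriate resolution is about $\sqrt{\Delta/\kappa}$, which can be far coarser than the separation. Theorem 3.5 concerns the kernel regime at this fixed initialization. It does not exclude a shallow network whose initial weights are rescaled by $1/r$, or one trained outside the kernel regime.

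**What remains open.** Our results do not cover the ReLU networks of [1]. Lemma C.4 uses the smoothness of the kernel, and Theorem 3.2 uses its Gaussian mixture form and its light tails. Remark D.2 relaxes the condition $\mathbb E\,Z\sigma(Z)=0$ enough to treat sine activations. We have not optimized the width or the powers of the logarithm. Finally, $N_\star$ is optimal under a bound on the reach. Bounds on higher derivatives should allow fewer samples, and we do not know whether square-loss training can exploit them.

## References

1. T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021.
2. S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
3. E. Arias-Castro, G. Chen, G. Lerman. Spectral clustering based on local linear approximations. *Electron. J. Stat.* 5, 2011.
4. A. Kim, H. Zhou. Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.* 9, 2015.
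5. E. Aamari, C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.* 59, 2018.
6. G.-B. Ye, D.-X. Zhou. Learning and approximation by Gaussians on Riemannian manifolds. *Adv. Comput. Math.* 29, 2008.
7. T. Hamm, I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49, 2021.
8. M. Kohler, A. Krzyżak, V. Molinero Römer. Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.
9. J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
10. S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. *JMLR* 23, 2022.
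11. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
12. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
13. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
14. B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
15. N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
16. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
17. T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA* 117, 2022.
18. S. Ma, M. Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. NeurIPS, 2017.
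19. Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.
20. J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
21. H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.
22. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
23. S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
24. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models. NeurIPS, 2020.
25. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
26. H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
27. P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

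## A Key Definitions

**Features.** Give the set of pairs $(k,\omega)$ the measure $\sum_{k\ge1}\delta_k\otimes\mathcal N(0,k\,\mathrm{Id})$, and define
$$
\Phi(x)(k,\omega)=e^{i\langle\omega,x\rangle}\big(\sqrt{a_k},\sqrt{b_k}\,x\big).
$$
Then $\langle\Phi(x),\Phi(y)\rangle=\Theta(x,y)$. Every $F\in\mathcal H$ therefore has the form $\operatorname{Re}\langle u,\Phi(\cdot)\rangle$ with $\|u\|=\|F\|_{\mathcal H}$. Lemma D.1 gives $\sum_k(a_k+b_k)(1+kr^2)\le C$. Hence for $x,y\in B(0,2)$,
$$
|F(x)|\le C\|F\|_{\mathcal H},\qquad |F(x)-F(y)|\le C\|F\|_{\mathcal H}\,|x-y|/r. \tag{A.1}
$$

**Spectral bounds.** Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and let $\mathcal R:\mathcal H\to L^2(\nu)$ be restriction. Then $\mathcal A=\mathcal R\mathcal R^*$, $\mathcal S=\mathcal R^*\sum_{t<T}(\mathrm{Id}-\mathcal A)^t$, and $g-\mathcal S[g]=(\mathrm{Id}-\mathcal R^*\mathcal R)^Tg$ for $g\in\mathcal H$. If $\|\mathcal A\|\le1$, the spectral theorem gives
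$$
\begin{aligned}
\|\mathcal S[u]\|_\nu&\le\|u\|_\nu, &\|\mathcal S[u]\|_{\mathcal H}&\le\sqrt T\,\|u\|_\nu,\\
\|g-\mathcal S[g]\|_\nu&\le\|g\|_{\mathcal H}/\sqrt T,\qquad &\|g-\mathcal S[g]\|_{\mathcal H}&\le\|g\|_{\mathcal H}.
\end{aligned}\tag{A.2}
$$

**Scales.** With the parameters of Theorem 3.3, put
$$
H=h/\Delta=(\kappa\Delta)^{-1/2}\ge1,\qquad \varepsilon=Q^{-8d-2},\qquad r_0=Q^{-4}r.
$$
By enlarging $C_0$, we may assume that $Q$ exceeds any given constant and that $\log^2X\le Q\le X^{1/(16d+8)}$. Then
$$
r\ge Q^{-8d-6}h,\qquad R\le\varepsilon h,\qquad \kappa rH=r/h\le Q^{-8d-5}. \tag{A.3}
$$
Also $1/r\le X^2$, $T\le2X^2$ and $\tau\le X^{2d+1}$.

Call a quantity *negligible* if it is at most $CX^{A}(\sqrt\eta+2^{-Q})$, where $A$ depends only on $d$. By (2.2), a negligible quantity is smaller than any fixed power of $1/X$ once $C_0$ is large.

## B Main Results

We deduce Theorem 3.3 from its counterpart for the nominal dynamics. The lemmas used here are proved in the later appendices.

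**Theorem B.1 (Nominal Dynamics).** *On the event of Lemma C.2, let $|f_0|\le Qr$ on $\mathcal M$. Then for all $x_0\in\mathcal M$ and all $x$ with $|x-x_0|\le Q^{-12d-9}\Delta$,*
$$
\big|\mathcal S[f_\star-f_0](x)-f_\star(x_0)\big|\le C/Q .
$$

**Proof.** Let $g$ be the certificate of Theorem 3.1 at $x_0$. On $\mathcal M$ write
$$
f_\star-f_0=g+u_1+u_2,
$$
where $u_1$ is supported in $B(x_0,3R)$ and $u_2$ vanishes there. Since $Qr\le\varepsilon$, we have $|u_1|\le C\varepsilon$. Lemma C.2 then gives $\|u_1\|_\nu\le C\varepsilon$.

By (A.1), $\|u_2\|_\nu\le\sqrt\tau\,(2+C\|g\|_{\mathcal H})$. By (A.3), $|x-x_0|\le r$. Lemma C.3 therefore shows that $|\mathcal S[u_2](x)|$ is negligible.

Put $F=\mathcal S[g]-g+\mathcal S[u_1]$, so that $\mathcal S[f_\star-f_0]=g+F+\mathcal S[u_2]$. We have $\|g\|_{\mathcal H}\le CQ^{4d+2}H$, and $\sqrt T$ lies between $Q^{8d+4}H$ and twice that. By (A.2),
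$$
\|F\|_\nu\le CQ^{-4d-2},\qquad \|F\|_{\mathcal H}\le CQ^{4d+2}H .
$$
Lemma C.4 and (A.3) give $|F(x_0)|\le C/Q$. Hence $|(g+F)(x_0)-f_\star(x_0)|\le C/Q$. Finally, by (A.1) and (A.3), the Lipschitz constant of $g+F$ on $B(0,2)$ is at most $CQ^{4d+2}H/r\le CQ^{12d+8}/\Delta$. This extends the bound from $x_0$ to $x$. ∎

**Proof of Theorem 3.3.** The events of Lemma C.2 and Theorem F.1 hold together with probability at least $1-\delta$. Apply Theorem B.1 with $f_0=f_{\theta_0}$. At each point covered by the claim,
$$
|f_{\theta_T}(x)-f_\star(x_0)|\le\tfrac14+Qr+C/Q\le\tfrac12. \qquad\blacksquare
$$

## C Proofs for the Local Certificate Problem

Section C.1 constructs the certificates. Section C.2 shows that distant labels can be ignored. Section C.3 passes from the samples to all of $\mathcal M$.

### C.1 Construction of Local Certificates

**Proof of Theorem 3.1.** By symmetry assume $x_0\in\mathcal M_+$, and set $p_+=x_0$. If $\mathcal M_-$ meets $B(x_0,3R)$, choose $p_-$ in the intersection and take $g_0$ and $E$ from Lemma C.1 below. Otherwise take $g_0=1$ and $E=x_0+\mathcal T_{x_0}$.

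In both cases $d'=\dim E\le2d+1$, and $|g_0|\le CH$ on $B(x_0,4R)$. For $x\in\mathcal M\cap B(x_0,3R)$, Lemma C.1 and (G1) give
$$
|g_0(x)-f_\star(x)|\le36\varepsilon,\qquad \operatorname{dist}(x,E)\le18\kappa R^2. \tag{C.1}
$$

For integers $k\in I$, define
$$
g_k(x)=\Big(\frac k{2\pi}\Big)^{d'/2}\int_{E\cap B(x_0,4R)}e^{-k|x-z|^2/2}g_0(z)\,dz,\qquad g=\frac{\sum_{k\in I}a_kg_k}{\sum_{k\in I}a_k}.
$$
By Lemma D.1, the denominator is at least $1-\eta\ge1/2$.

*Norm.* Let $\|\cdot\|_k$ be the RKHS norm of the kernel $e^{-k|x-y|^2/2}$. Young's convolution inequality and $kR^2\le Q^8$ give
$$
\|g_k\|_k^2\le\Big(\frac k{2\pi}\Big)^{d'/2}\int_{E\cap B(x_0,4R)}g_0^2\le CQ^{4d'}H^2 .
$$
The kernel $\Theta-\sum_{k\in I}a_ke^{-k|x-y|^2/2}$ is positive semidefinite, so $\|\sum a_kg_k\|_{\mathcal H}^2\le\sum a_k\|g_k\|_k^2$. Hence $\|g\|_{\mathcal H}\le CQ^{4d+2}H$.

*Accuracy.* Let $x\in\mathcal M\cap B(x_0,3R)$, and let $\bar x$ be its projection onto $E$. Let $Y$ be a centered Gaussian vector parallel to $E$, with variance $1/k$ in each direction. Then
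$$
g_k(x)=e^{-k|x-\bar x|^2/2}\ \mathbb E\big[g_0(\bar x+Y)\,\mathbf 1\{\bar x+Y\in B(x_0,4R)\}\big].
$$
Without the indicator, the expectation equals $g_0(\bar x)=g_0(x)$. The indicator vanishes only if $|Y|>R$. Since $kR^2\ge Q^4$, this has probability at most $Ce^{-cQ^4}$. By Cauchy–Schwarz, the effect of the indicator is negligible.

By (C.1) and $\kappa R\le\varepsilon$, we also have $k|x-\bar x|^2\le CQ^8\varepsilon^2\le C\varepsilon$. Thus $|g_k(x)-f_\star(x)|\le C\varepsilon$ for each $k\in I$. The same bound holds for their average $g$. ∎

**Lemma C.1.** *Let $p_\pm\in\mathcal M_\pm$, and let $E$ be the affine hull of the two planes $p_\pm+\mathcal T_{p_\pm}$. There is an affine function $g_0$, whose gradient is parallel to $E$ and has norm at most $3/\Delta$, such that*
$$
|g_0(x)\mp1|\le6|x-p_\pm|/h\qquad\text{for }x\in\mathcal M_\pm\cap B(p_\pm,h).
$$

**Proof.** Let $D_\pm$ be the disc of radius $h/2$ about $p_\pm$ in its tangent plane. By (G2), each point of $D_\pm$ is within $\kappa h^2/8=\Delta/8$ of $\mathcal M_\pm$. Hence $\operatorname{dist}(D_+,D_-)\ge3\Delta/4$.

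Let $\xi$ be the unit vector along a shortest segment from $D_-$ to $D_+$. It is parallel to $E$. By convexity, $\langle\xi,y_+-y_-\rangle\ge3\Delta/4$ for all $y_\pm\in D_\pm$. Let $P_\pm$ be the projection onto $\mathcal T_{p_\pm}$. Minimizing over $y_\pm$ gives
$$
\Gamma:=\langle\xi,p_+-p_-\rangle\ge\tfrac34\Delta+\tfrac h2\big(|P_+\xi|+|P_-\xi|\big).
$$
Set $g_0(x)=\langle\xi,2x-p_+-p_-\rangle/\Gamma$. Then $g_0(p_\pm)=\pm1$ and $|\nabla g_0|\le3/\Delta$. For $x\in\mathcal M_\pm$ with $u=|x-p_\pm|\le h$, (G1) gives
$$
|g_0(x)\mp1|\le\frac2\Gamma\Big(|P_\pm\xi|\,u+\frac{\kappa u^2}2\Big)\le\frac{4u}h+\frac{4u^2}{3h^2}\le\frac{6u}h. \qquad\blacksquare
$$

### C.2 Locality of Gradient Descent

**Proof of Theorem 3.2.** Let $\mathcal A_0$ and $\Phi_0$ be the operator and feature map obtained by keeping only the terms with $k\ge(Qr)^{-2}$. Then $0\preceq\mathcal A_0\preceq\mathcal A\preceq\mathrm{Id}$ and $\|\mathcal A-\mathcal A_0\|\le\tau\eta$. By telescoping,
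$$
\|(\mathrm{Id}-\mathcal A)^t-(\mathrm{Id}-\mathcal A_0)^t\|\le t\tau\eta. \tag{C.2}
$$

Define $\mathcal Vu=\int\overline{\Phi_0(y)}\,u(y)\,d\nu(y)$. For a bounded multiplier $m(k,\omega)$, the operator $\mathcal V^*m\mathcal V$ has kernel
$$
\sum_{k\ge(Qr)^{-2}}\big(a_k+b_k\langle x,y\rangle\big)\ \mathbb E_{\omega\sim\mathcal N(0,k\,\mathrm{Id})}\big[m(k,\omega)e^{i\langle\omega,x-y\rangle}\big]. \tag{C.3}
$$
In particular $\mathcal V^*\mathcal V=\mathcal A_0$, so $\|\mathcal V\|\le1$.

Choose $v$ normal to the slab, with $|v|=1/(Q^2r)$ and $\langle v,x-y\rangle\ge D|v|$ for $x\in U$, $y\in U'$. Let $M$ be multiplication by $e^{\langle v,x\rangle}$, and put
$$
m(k,\omega)=\exp\Big(\frac{|v|^2}{2k}-\frac{i\langle v,\omega\rangle}k\Big).
$$
The expectation in (C.3) then equals
$$
e^{|v|^2/2k}\,e^{-k|x-y-v/k|^2/2}=e^{\langle v,x-y\rangle}e^{-k|x-y|^2/2}.
$$
Hence $M\mathcal A_0M^{-1}=\mathcal V^*m\mathcal V$.

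Since $|v|^2/k\le Q^{-2}$, we have $1\le|m|\le e^{1/8}$, and the phase $\langle v,\omega\rangle/k$ is Gaussian with variance at most $Q^{-2}$. Let $\tilde m=m$ where this phase is at most $1/2$ in absolute value, and $\tilde m=1$ elsewhere. Then $|\tilde m-1|\le1$ everywhere. For each $k$, the event $m\ne\tilde m$ has probability at most $2e^{-Q^2/8}$. Bounding (C.3) pointwise gives
$$
\|\mathcal V^*(m-\tilde m)\mathcal V\|\le C\tau e^{-Q^2/8}.
$$

Because $\|\mathcal V^*\|\le1$, every $u$ satisfies
$$
\begin{aligned}
\|u-\mathcal V^*\tilde m\mathcal Vu\|_\nu^2&\le\|u\|_\nu^2-2\operatorname{Re}\langle\mathcal Vu,\tilde m\mathcal Vu\rangle+\|\tilde m\mathcal Vu\|^2\\
&=\|u\|_\nu^2-\|\mathcal Vu\|^2+\|(\tilde m-1)\mathcal Vu\|^2\ \le\ \|u\|_\nu^2 .
\end{aligned}
$$
It follows that $\|M(\mathrm{Id}-\mathcal A_0)^tM^{-1}\|\le\exp(Ct\tau e^{-Q^2/8})$. Since $\|\mathbf 1_UM^{-1}\|\,\|M\mathbf 1_{U'}\|\le e^{-D|v|}$, the theorem follows from (C.2). ∎

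We now return to the parameters of Theorem 3.3. Splitting (2.1) at $k=(Qr)^{-2}$ gives
$$
|\Theta(x,y)|\le C\big(\eta+e^{-Q^4/8}\big)\qquad\text{for }x,y\in B(0,2),\ |x-y|\ge R/2. \tag{C.4}
$$

**Lemma C.2.** *With probability at least $1-\delta/2$, we have $\|\mathcal A\|\le1$ and, for every $x\in\mathcal M_\pm$,*
$$
\nu(\mathcal M_\pm\cap B(x,r_0))\ge Q^{-7d-2},\qquad \nu(B(x,3R))\le C/Q .
$$

**Proof.** By (A.3), $N\rho r_0^d\ge Q^{19d^2-d(8d+10)}\ge Q$. Take an $r_0/2$-net of each $\mathcal M_\pm$, with at most $X^C$ points. At a net point $z\in\mathcal M_\pm$, (G3) and the Chernoff bound give
$$
\mu^N(\mathcal M_\pm\cap B(z,r_0/2))\ge c\rho r_0^d,\qquad \mu^N(B(z,4R))\le C\rho R^d,
$$
except with probability $2e^{-cQ}$. Take a union bound and multiply by $\tau$ to obtain the two mass bounds. By (C.4), $\int|\Theta(x,y)|\,d\nu(y)$ exceeds $C/Q$ by at most a negligible amount for $x\in\mathcal M$. The Schur test gives $\|\mathcal A\|\le1$. ∎

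**Lemma C.3.** *On the event of Lemma C.2, let $x_0\in\mathcal M$, let $|x-x_0|\le r$, and let $u$ vanish on $B(x_0,3R)$. Then $|\mathcal S[u](x)|$ is at most a negligible multiple of $\|u\|_\nu$.*

**Proof.** Let $U=B(x_0,R)$. Partition $\mathcal M\setminus B(x_0,3R)$ into at most $C/(\rho R^d)$ cells, each inside a ball of radius $R$ centered outside $B(x_0,3R)$. A slab of width $R$ separates each cell from $U$, and $R/(Q^2r)=Q$. Summing Theorem 3.2 over the cells shows that $\|\mathbf 1_U(\mathrm{Id}-\mathcal A)^tu\|_\nu$ is at most a negligible multiple of $\|u\|_\nu$ for $t<T$.

By Cauchy–Schwarz, this bounds the part of the integral defining $\mathcal S[u](x)$ over $U$. Outside $U$, use (C.4) and $\|(\mathrm{Id}-\mathcal A)^tu\|_\nu\le\|u\|_\nu$. ∎

### C.3 From the Samples to Every Point

**Lemma C.4.** *On the event of Lemma C.2, every $F\in\mathcal H$ and $x_0\in\mathcal M$ satisfy*
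$$
|F(x_0)|\le C\big(Q^{4d+1}\|F\|_\nu+\kappa r\|F\|_{\mathcal H}\big).
$$

**Proof.** Assume $x_0\in\mathcal M_+$. Put $p=\lfloor Q\rfloor$, $r_1=r/(4Q)$, and $D_1=\{v\in\mathcal T_{x_0}:|v|\le r_1\}$.

*Polynomial approximation.* In $\Phi(x_0+v)$, discard the components with $k\notin I$. In the others, replace $e^{i\langle\omega,v\rangle}$ by its Taylor polynomial of degree $p-1$. For $k\in I$ and $v\in D_1$, the mean squared remainder is at most
$$
\mathbb E\langle\omega,v\rangle^{2p}/(p!)^2\le(2k|v|^2)^p\le8^{-p}.
$$
We obtain a real polynomial $P$ of degree at most $p$ with
$$
|F(x_0+v)-P(v)|\le C(\sqrt\eta+2^{-p})\|F\|_{\mathcal H}\le\kappa r\|F\|_{\mathcal H}\qquad(v\in D_1). \tag{C.5}
$$

*A disc where $P$ is large.* Let $\|P\|=\max_{D_1}|P|$. Markov's inequality on a Euclidean ball (Kellogg's inequality) states that $|\nabla P|\le p^2\|P\|/r_1$ on $D_1$. Choose a disc $D_2\subset D_1$ of radius $r_1/(4p^2)$ that contains a maximizer of $|P|$. Then $|P|\ge\|P\|/2$ on $D_2$. For $Q\ge32$, the radius of $D_2$ is at least $2r_0$.

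*Samples above that disc.* Let $v'$ be the center of $D_2$, and put $x'=\exp_{x_0}(v')$. For $x\in\mathcal M_+\cap B(x',r_0)$, let $v$ be the projection of $x-x_0$ onto $\mathcal T_{x_0}$. By (G2),
$$
|v-v'|\le r_0+\kappa r_1^2/2\le2r_0,
$$
so $v\in D_2$. Also $|x-x_0|\le r$, so (G1) gives $|x-x_0-v|\le\kappa r^2$. By (A.1) and (C.5),
$$
\|P\|/2\le|P(v)|\le|F(x)|+C\kappa r\|F\|_{\mathcal H}.
$$
These points $x$ have total $\nu$-mass at least $Q^{-7d-2}$, so one of them has $|F(x)|\le Q^{4d+1}\|F\|_\nu$. Apply (C.5) at $v=0$ to finish. ∎

## D Bounds for the Deep Kernel

**Lemma D.1.** *Let $\psi=\psi_0+\psi_1$. Uniformly in $L\ge1$ and $s\in[0,r]$, we have $\psi(0)=0$, $\sum_ka_k\ge1$, and $\psi(1+cr^2)\le C$. Moreover $\sum_k(a_k+b_k)(1+kr^2)\le C$, and (2.2) holds.*

**Proof.** The first two claims follow from $\varphi(0)=0$ and $\varphi(1)=1$.

*Large $k$.* For small $z\ge0$,
$$
\varphi(1+z)\le1+\chi z(1+Cz),\qquad \varphi'(1+z)\le\chi(1+Cz).
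$$
Write $\varphi_j(1+c\chi^{-J})=1+z_j$. If $c$ is small, induction on $j\le J$ gives
$$
z_j\le c\chi^{j-J}\exp\Big(C\sum_{i<j}z_i\Big)\le2c\chi^{j-J}.
$$
Consequently $\Pi_j(1+cr^2)\le2\chi^{J-j}$. Since $s^2\le\chi^{-J}$, we get $\psi(1+cr^2)\le C$. This implies the moment bound, and also $\sum_{k>(Q/r)^2}(a_k+b_k)\le Ce^{-cQ^2}$.

*Small $k$.* The function $\varphi_j$ is the generating function of generation $Y_j$ of a Galton–Watson process, with $\mathbb EY_j=\chi^j$ and $\mathbb EY_j^2\le C\chi^{2j}$. For $t\in[0,1]$, the variables $Y_1$ and $t^{Y_1}$ are negatively correlated, so $t\varphi'(t)\le\chi\varphi(t)$. Iterating gives $\varphi_j\Pi_j\le\chi^{J-j}\varphi_J$. Thus $\psi\le C\varphi_J$ on $[0,1]$.

Let $k_0=(Qr)^{-2}$. We may assume $k_0>1$. Put $j=\lceil\log_\chi k_0\rceil\le J$, so that $J-j\ge2\log_\chi Q-1$. The Paley–Zygmund inequality gives $\mathbb P(Y_j\ge k_0/2)\ge c$, and so $\varphi_j(e^{-1/k_0})\le1-c$. Since $\varphi(0)=\varphi'(0)=0$, we have $\varphi(t)\le t^2$ on $[0,1]$. Therefore
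$$
\sum_{k<k_0}(a_k+b_k)\le e\,\psi(e^{-1/k_0})\le C\varphi_{J-j}(1-c)\le C(1-c)^{2^{J-j}}\le C\exp\big(-cQ^{2/\log_2\chi}\big). \qquad\blacksquare
$$

**Remark D.2.** Suppose $\sigma$ meets our assumptions except that $\lambda=\varphi'(0)\in(0,1)$. Then $\chi>1$, and only the last display changes. The fixed point $0$ attracts with multiplier $\lambda$, so $\varphi_i(1-c)\le C\lambda^i$. This gives $\eta\le CQ^{-\alpha}$ with $\alpha=2\log(1/\lambda)/\log\chi$.

Given $0<\epsilon\le1/(16d+8)$, take $Q=X^\epsilon$. If $\alpha\epsilon$ exceeds a constant depending only on $d$, every negligible quantity in the proofs is still small enough, and Theorem 3.3 holds with this $Q$. For $\sigma(t)\propto\sin(\omega t)$ we have $\varphi(t)=\sinh(\omega^2t)/\sinh(\omega^2)$, so $\alpha\to\infty$ as $\omega\to\infty$. Sine networks with a large fixed $\omega$ therefore attain $N_\star$ up to an arbitrarily small power of $X$.

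## E Proofs of the Lower Bounds

### E.1 Samples

**Proof of Theorem 3.4.** Fix $z_0\in\mathcal M_0$. Let $\phi$ be a smooth radial function with a fixed profile, supported in the unit ball, with $\phi(0)=1$. For $j\in\{0,1\}$, define maps into $\mathbb C=\mathbb R^2$ by
$$
u_j(z)=\Delta\exp\Big(i\pi j\,\phi\Big(\frac{z-z_0}{C'h}\Big)\Big).
$$
For a large absolute constant $C'$, we have $\|Du_j\|\le1$ and $\|D^2u_j\|\le\kappa/2$. In instance $j$, let $\mathcal M_\pm$ be the image of $\mathcal M_0$ under $F_\pm(z)=(z,\pm u_j(z))$. To draw a sample, choose $z$ uniformly on $\mathcal M_0$ and choose a fair sign.

We check the parameters. The Jacobian of $F_\pm$ on $\mathcal M_0$ lies in $[1,2]$, so the density lies in $[\rho,2\rho]$. Since $|u_j(z)+u_j(z')|\ge2\Delta-|z-z'|$, the separation is at least $\Delta$. For the reach, let $v$ be the projection of $z'-z$ onto the tangent space of $\mathcal M_0$ at $z$. By (G1) for $\mathcal M_0$ and Taylor's theorem,
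$$
|F_\pm(z')-F_\pm(z)-DF_\pm(z)v|\le2\cdot\tfrac\kappa8|z'-z|^2+\tfrac\kappa4|z'-z|^2\le\tfrac\kappa2|F_\pm(z')-F_\pm(z)|^2 .
$$
This is (G1) for $\mathcal M_\pm$.

Couple the two instances by using the same draws of $z$ and of the signs. The two samples coincide unless some $z$ falls in $B(z_0,C'h)$. By (G3), that has probability at most $CN\rho h^d\le1/2$. The point $(z_0,\Delta)$ has label $+1$ in instance $0$ and label $-1$ in instance $1$. Hence the two failure probabilities of any rule sum to at least $1/2$. ∎

### E.2 Depth

**Proof of Theorem 3.5.** *Geometry.* Both curves have the same constant speed in $[1/2,1]$, which gives the density bounds. Let $u\in[-\pi,\pi]$ be the difference of two parameter values. A chord of either curve has length at least $|\sin(u/2)|\ge|u|/\pi$, and $|x_\pm''|\le1$. So (G1) holds with $\kappa=10$.

The squared distance between points of opposite curves is $\sin^2(u/2)+4\Delta^2\cos^2(Ku/2)$. If $|u|\le2\pi/(3K)$, the second term is at least $\Delta^2$. Otherwise the first term is.

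If $rK<1$, the claimed bound is trivial for small $c$. Assume from now on that $rK\ge1$.

*Separating functions are exponentially small.* Fix $x\in\mathcal M$. For $0\le j<2K$, let $y_j$ be obtained from $x$ by multiplying its first complex coordinate by $e^{i\pi j/K}$. These points lie on $\mathcal M$ and have alternating labels. If $f\in\mathcal H$ separates the curves, then
$$
|f(x)|\le\Big|\sum_j(-1)^jf(y_j)\Big|\le\|f\|_{\mathcal H}\,\Big\|\sum_j(-1)^j\Theta(\cdot,y_j)\Big\|_{\mathcal H}.
$$
On the circle through the $y_j$, the kernel is a function of the angle difference $u$:
$$
\vartheta(u)=\psi_0(e^{-q})+(1-q)\psi_1(e^{-q}),\qquad q=(1-\cos u)/4 .
$$
By Lemma D.1, $\vartheta$ is analytic and bounded by $C$ on the strip $|\operatorname{Im}u|\le cr$. Its Fourier coefficients therefore satisfy $|\hat\vartheta(l)|\le Ce^{-cr|l|}$. Hence
$$
\Big\|\sum_j(-1)^j\Theta(\cdot,y_j)\Big\|_{\mathcal H}^2=4K^2\sum_{l\text{ odd}}\hat\vartheta(lK)\le CK^2e^{-crK}.
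$$
So every separating $f$ obeys $\sup_{\mathcal M}|f|\le\epsilon\|f\|_{\mathcal H}$, where $\epsilon=CKe^{-crK}$.

*Gradient descent reaches such a function slowly.* Let $f=\mathcal S[f_\star]$ and $\bar g=\int f_\star(y)\Theta(\cdot,y)\,d\mu^N(y)$. The operator $\sum_{t<T}(\mathrm{Id}-\mathcal A)^t$ commutes with $\mathcal A$ and has spectrum in $[1,T]$. Therefore
$$
\tau^2\|\bar g\|_{\mathcal H}^2\le\|f\|_{\mathcal H}^2\le T\langle f,f_\star\rangle_\nu\le T\tau\sup_{\mathcal M}|f| .
$$
If $f$ separates the curves, this gives $\|f\|_{\mathcal H}\le T\tau\epsilon$, and so $T\ge\|\bar g\|_{\mathcal H}/\epsilon$.

It remains to bound $\|\bar g\|_{\mathcal H}$ from below. Let $z(t)=(\frac12e^{it},0,\sqrt{3/4-\Delta^2})$ and $g=\frac1{2\pi}\int_0^{2\pi}\Theta(\cdot,z(t))\,dt$. Then $\|g\|_{\mathcal H}\le C$, and $g$ is constant on $\mathcal M$ by symmetry. For $x\in\mathcal M$ we have $\langle x,z(t)\rangle>0$, so convexity of $\varphi_J$ gives
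$$
\Theta(x,z(t))\ge\max\big\{0,\ 1-|x-z(t)|^2/(2r^2)\big\}.
$$
Since $\Delta\le r/2$, the constant value of $g$ is at least $cr$.

By Hoeffding's inequality, $\int f_\star\,d\mu^N\ge1/6$ with probability at least $1-e^{-N/72}$. On this event, $\|\bar g\|_{\mathcal H}\ge\langle\bar g,g\rangle_{\mathcal H}/\|g\|_{\mathcal H}\ge cr$. Thus $T\ge c(r/K)e^{crK}$. Since $r/K\ge2\Delta$, the theorem follows. ∎

## F Auxiliary Results

This appendix passes from the nominal dynamics to the finite network. Take $\Omega=\mathcal M$ for the first claim of Theorem 3.3, and $\Omega=B(0,2)$ for the second.

Write $\lesssim$ for an inequality up to a factor $X^C$, where $C$ does not depend on $C_1$. Since $L\le C\log X$, we have $C^L\lesssim1$. Also $S:=\tau T\lesssim1$. We choose $C_1$ large first, and then $C_0$.

**Theorem F.1.** *With probability at least $1-\delta/2$ over the initialization, $|f_{\theta_0}|\le Qr$ on $\Omega$, and every sample with $\|\mathcal A\|\le1$ satisfies*
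$$
\big|f_{\theta_T}-f_{\theta_0}-\mathcal S[f_\star-f_{\theta_0}]\big|\le1/4\quad\text{on }\Omega .
$$

**Proof.** By Lemmas F.2 and F.3 below, there is $\epsilon\lesssim n^{-1/4}$ such that
$$
|\langle\nabla f_\theta(x),\nabla f_{\theta'}(y)\rangle-\Theta(x,y)|\le\epsilon
$$
for all $x,y\in\Omega$ and all $\theta,\theta'$ within Euclidean distance $n^{1/8}$ of $\theta_0$.

Let $\zeta_t=f_{\theta_t}-f_\star$, and let $\|\cdot\|_N$ be the norm of $L^2(\mu^N)$. A step that starts in this parameter ball has length at most $C\tau\|\zeta_t\|_N$. If it also ends there, integrating the gradient along the step gives
$$
\zeta_{t+1}=\zeta_t-\int\Theta_t(\cdot,y)\zeta_t(y)\,d\nu(y),\qquad |\Theta_t-\Theta|\le\epsilon,
$$
and the same increment formula holds for $f_{\theta_t}$ on $\Omega$. Thus $\|\zeta_{t+1}\|_N\le(1+\tau\epsilon)\|\zeta_t\|_N$.

We have $\|\zeta_0\|_N\le2$. For large $C_1$, also $S\epsilon\le1/2$ and $4CS\le n^{1/8}$. By induction, all iterates up to time $T$ stay in the ball and satisfy $\|\zeta_t\|_N\le4$.

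Since $\mathrm{Id}-\mathcal A$ is a contraction, $\zeta_t$ differs from the nominal residual by at most $4S\epsilon$ in $\|\cdot\|_N$. Summing the increments at any $x\in\Omega$ bounds the difference of the two predictors by $4S\epsilon+CS^2\epsilon$. This is at most $1/4$ for large $C_1$. ∎

For the lemmas, let $z^\ell$ be the preactivation of layer $\ell$. Put $\sigma_1=\sqrt2\cos$, $\sigma_\ell=\sigma$ for $\ell\ge2$, and $\alpha^0=x$. The backward pass is
$$
\beta^L=w,\qquad \gamma^\ell=n^{-1/2}\sigma_\ell'(z^\ell)\odot\beta^\ell,\qquad \beta^{\ell-1}=(W^\ell)^*\gamma^\ell .
$$
The gradients are $\nabla_wf=\alpha^L$ and $\nabla_{W^\ell}f=\gamma^\ell(\alpha^{\ell-1})^*$. We always have $|\alpha^\ell|\le C$.

**Lemma F.2.** *With probability at least $1-\delta/2$, the following hold at initialization for all $x,y\in\Omega$:*

1. *$\|W^\ell\|\le3\sqrt n$ for $\ell\ge2$, and $|w|\le2\sqrt n$;*
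2. *$\|\beta^\ell(x)\|_\infty\lesssim n^{1/8}$ for $1\le\ell\le L$;*
3. *$|\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(y)\rangle-\Theta(x,y)|\lesssim n^{-3/8}$;*
4. *$|f_{\theta_0}(x)|\le Qr$.*

**Proof.** Claim 1 fails with probability at most $CLe^{-cn}$. It implies $|\gamma^\ell|\lesssim1$ and $|\beta^\ell|\lesssim\sqrt n$. We first prove claims 2 and 3 for fixed $x,y$, with failure probability at most $n^Ce^{-cn^{1/4}}$.

*Forward pass.* For $\ell\ge2$, given the earlier layers, the pairs $(z_i^\ell(x),z_i^\ell(y))$ are i.i.d. Gaussian. Their covariance is the Gram matrix of $\alpha^{\ell-1}(x),\alpha^{\ell-1}(y)$. By Hoeffding's inequality, the averages over $i$ of the products of $\sigma$, and of $\sigma'$, are within $n^{-3/8}$ of their conditional means. These means are Lipschitz functions of the covariance, by Gaussian interpolation and the bounds on $\sigma,\dots,\sigma'''$. In the first layer both means equal $G$. Induction over the layers, applied also to the pairs $(x,x)$ and $(y,y)$, gives
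$$
\langle\alpha^\ell(x),\alpha^\ell(y)\rangle\approx\varphi_{\ell-1}(G),\qquad 
\pi_\ell:=\frac1n\sum_i\sigma_\ell'(z_i^\ell(x))\,\sigma_\ell'(z_i^\ell(y))\approx\begin{cases}G&\ell=1,\\ \varphi'(\varphi_{\ell-2}(G))&\ell\ge2,\end{cases}
$$
where $\approx$ denotes an error $\lesssim n^{-3/8}$.

*Backward pass.* The vectors $\beta^\ell$ and $\gamma^\ell$ are linear in $w$. Condition on hidden weights that satisfy claim 1. For any vector $u$ independent of $w$, both $\langle u,\beta^\ell\rangle$ and $\sqrt n\langle u,\gamma^\ell\rangle$ are then centered Gaussians with standard deviation $\lesssim|u|$. So with the stated probability,
$$
|\langle u,\beta^\ell\rangle|+\sqrt n\,|\langle u,\gamma^\ell\rangle|\lesssim n^{1/8}|u|. \tag{F.1}
$$
Taking coordinate vectors for $u$ proves claim 2.

Fix $\ell\ge2$, and let $P$ project onto the span of $\alpha^{\ell-1}(x)$ and $\alpha^{\ell-1}(y)$. With $W'$ an independent copy of $W^\ell$, put $\tilde W=W^\ell(\mathrm{Id}-P)+W'P$. Let $\mathcal F$ be generated by $W^\ell P$, the phases, and all weights other than $W^\ell$. Then $\tilde W$ is a standard Gaussian matrix independent of $\mathcal F$. All preactivations at $x$ and $y$, and the vectors $\gamma^\ell(x),\gamma^\ell(y)$, are $\mathcal F$-measurable. Now
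$$
\beta^{\ell-1}=\tilde W^*\gamma^\ell+P(W^\ell-W')^*\gamma^\ell .
$$
Apply (F.1) to $u=(W^\ell-W')v$, for $v$ in an orthonormal basis of the range of $P$. Since $|u|\le6\sqrt n$ with the stated probability, the second term has norm $\lesssim n^{1/8}$. It therefore changes $\gamma^{\ell-1}$ by $\lesssim n^{-3/8}$.

With the first term alone, $\langle\gamma^{\ell-1}(x),\gamma^{\ell-1}(y)\rangle$ is, given $\mathcal F$, an average of independent subexponential variables. Bernstein's inequality gives
$$
\langle\gamma^{\ell-1}(x),\gamma^{\ell-1}(y)\rangle\approx\pi_{\ell-1}\langle\gamma^\ell(x),\gamma^\ell(y)\rangle .
$$
The same inequality applied to $w$ gives $\langle\gamma^L(x),\gamma^L(y)\rangle\approx s^2\pi_L$. Iterating multiplies the errors by at most $C^L$. Summing the contributions of the layers yields (2.1), and hence claim 3.

*Uniformity.* For either choice of $\Omega$, the logarithm of its covering number at scale $u\le n^{-4}$ is at most $CX\log(X/u)$. For large $C_1$, a union bound gives claims 2 and 3 on an $n^{-4}$-net.

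Dudley's entropy bound, applied to each row of $W^1$, gives
$$
\mathbb E\sup\big\{|W^1(x-x')|:\ x,x'\in\Omega,\ |x-x'|\le n^{-4}\big\}\le Cn^{-3}\sqrt{X\log n}.
$$
So this supremum is at most $n^{-2}$, except with probability $\delta/8$. Under claim 1, replacing $x$ by $x'$ changes each of $\alpha^\ell,\beta^\ell,\gamma^\ell$ (for $\ell\ge1$) and $f_{\theta_0}$ by $\lesssim\sqrt n\,|W^1(x-x')|$. The kernel $\Theta$ is $C/r$-Lipschitz by (A.1). Hence claims 2 and 3 extend to all of $\Omega$.

Claim 4 is trivial if $s=0$. Otherwise $\Omega=\mathcal M$, and the net has at most $n^C$ points. At each of them, $f_{\theta_0}$ is conditionally Gaussian with standard deviation at most $Cr$. It exceeds $Qr/2$ in absolute value with probability at most $2e^{-cQ^2}$. A union bound and the same extension finish the proof. ∎

**Lemma F.3.** *On the event of Lemma F.2, if $|\theta-\theta_0|\le n^{1/8}$ and $x\in\Omega$, then $|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)|\lesssim n^{-1/4}$.*

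**Proof.** Let $\partial$ denote the change in a quantity from $\theta_0$ to $\theta$. Unmarked quantities are evaluated at $\theta_0$. In the forward pass,
$$
|\partial z^1|\le2n^{1/8},\qquad |\partial\alpha^\ell|\le Cn^{-1/2}|\partial z^\ell|,\qquad |\partial z^{\ell+1}|\le Cn^{1/8}+3\sqrt n\,|\partial\alpha^\ell| .
$$
Hence $|\partial z^\ell|\lesssim n^{1/8}$ and $|\partial\alpha^\ell|\lesssim n^{-3/8}$. In the backward pass, $|\partial\beta^L|\le n^{1/8}$ and
$$
|\partial\gamma^\ell|\le Cn^{-1/2}\big(|\partial\beta^\ell|+\|\beta^\ell\|_\infty|\partial z^\ell|\big),\qquad |\partial\beta^{\ell-1}|\le4\sqrt n\,|\partial\gamma^\ell|+n^{1/8}|\gamma^\ell| .
$$
Hence $|\partial\beta^\ell|\lesssim n^{1/4}$ and $|\partial\gamma^\ell|\lesssim n^{-1/4}$. The formulas for the gradients give the claim. ∎
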